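# When Quantized Models Arrive Out of Order: An Exact Worst-Case Stability Threshold for Asynchronous Federated Learning with Natural Compression

Claude

*Autonomous unpublished manuscript*

***Abstract*—In QuAsyncFL, clients round their models at random to powers of two, and the server mixes in each arrival with weight α. We ask whether this process stays bounded when the arrival order may depend on how the messages were rounded. We consider coordinatewise rounding, smooth strongly convex losses, and learning rates below the inverse smoothness of the local objective. If the condition number is below 17+12√2 ≈ 33.97, the time-averaged mean-square error is bounded for every mixing weight and every schedule. With one local step the constant is exact. Above it, for every α, there are quadratic losses on which a scheduler that picks both arrivals and recipients forces exponential mean-square growth, using N = O(1/α) concurrent jobs. For sufficiently large condition numbers and small α, reordering alone does this, with identical clients in dimension three. Above the threshold, the largest weight that is safe in the worst case is of order 1/N. Schedules that cannot see the rounding tolerate a weight independent of N.**

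***Index Terms*—Asynchronous Federated Learning, Natural Compression, Adaptive Scheduling, Mean-Square Stability**

## I. Introduction

Devices in the Artificial Intelligence of Things (AIoT) train over slow and uneven links. Asynchronous aggregation spares the server from waiting for them, and quantization shortens what they send. QuAsyncFL, due to Liu *et al.* [1], uses both. It joins the model mixing of Xie *et al.* [2] to the natural compression of Horváth *et al.* [3].

This design quantizes the whole model rather than the update. The rounding error is therefore proportional to the model, and a large model generates noise that can make it larger still. The analysis in [1] treats the largest norms of the local and global iterates as constants. It does not say when those norms are under control.

One expects a small mixing weight to settle the matter, because the server then averages many unbiased errors. That argument assumes that the order of arrival is unrelated to the errors. However, a message is rounded before it enters the network. Its delay may depend on its content, for example through its coded length or through an edge node that inspects its queue. Hence the question of this paper:

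*When is QuAsyncFL stable if the schedule can see the quantized messages?*

Known results on compressed iterates do not answer it, even for one client. For natural compression, the single-client guarantee of Chraibi *et al.* [5], which improves on [4], needs a condition number below 4. It is also lost as the learning rate decreases. For smooth strongly convex losses and learning rates as in Assumption 1, we prove the following.

- QuAsyncFL is stable whenever the condition number is below $\kappa_*=17+12\sqrt2$. The limiting error bound does not depend on the learning rate, the mixing weight, the dimension, or the delays (Theorem 1).
- This constant is exact when the scheduler also chooses which idle client receives the model. It is exact at every learning rate for one local step, and in the limit of small learning rates for any fixed number of local steps. For quadratic losses with a common minimizer and exact gradients, we find the threshold for all local training parameters (Theorems 1 and 2).
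- Reordering alone can destabilize identical clients on one sufficiently ill-conditioned quadratic, for all small $\alpha$ and $N\ge C/\alpha$ (Theorem 3). A weight of order $1/N$ always restores stability. If the schedule cannot see the rounding, the safe weight does not depend on $N$ (Theorem 4).

Section II gives the model and Section III states the results. Section IV draws consequences for parameter choice, Section V discusses earlier work, and Section VI concludes. The main proofs are in the appendices.

## II. System Model

This section specifies the network, the training procedure, and the quantizer. The norm $\|\cdot\|$ is Euclidean.

### A. Network Architecture

A server keeps $N$ jobs running on a pool of clients, as in the constant-concurrency model of [6]. Each job produces one message. We regard the message as computed when the job starts, and as *pending* until it is aggregated. Its *staleness* is the number of aggregations in between.

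A scheduler decides which pending message arrives next and which idle client starts the next job. As in [7], it may use all randomness generated so far, but no future randomness. It cannot alter or duplicate messages. A schedule is *blind* if nothing depends on the rounding variables of a message until that message is aggregated.

### B. Asynchronous Federated Learning

Client $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$. The global loss is a weighted average of the $F_i$, with minimizer $w^*$. A job started from $w$ sets $x_0=w$ and takes $H\ge1$ steps

$$x_{h+1}=x_h-\eta\big(g_i(x_h)+\nu(x_h-x_0)\big).\tag{1}$$

Here $g_i$ is a stochastic gradient and $\nu\ge0$ is the proximal weight. The local model is $y=x_H$ and the message is $z=Q(y)$. When $z$ arrives, the server sets

$$w_t=(1-\alpha)w_{t-1}+\alpha z,\qquad \alpha\in(0,1).\tag{2}$$

We call a run *stable* if $\sup_T\frac1T\sum_{t=1}^TE\|w_t-w^*\|^2<\infty$.

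### C. Model Quantization

Let $\Lambda=\{0\}\cup\{\pm2^k:k\in\mathbb Z\}$. Natural compression leaves coordinates in $\Lambda$ unchanged. If $y_j$ lies between consecutive points $y_j^-<y_j^+$ of $\Lambda$, then

$$Q(y)_j=y_j^-+(y_j^+-y_j^-)\,\mathbf 1\Big\{U_j<\frac{y_j-y_j^-}{y_j^+-y_j^-}\Big\},\tag{3}$$

where the $U_j$ are fresh independent uniform variables on $[0,1]$.

This is the rule in [1, Eq. (4)]. We omit the additional factor $\|w\|$ printed in [1, Eq. (2)], which would contradict the unbiasedness assumed there. We do not treat the normalized variant with finitely many levels.

## III. Stability of QuAsyncFL

### A. QuAsyncFL under a General Schedule

> **Algorithm 1.** QuAsyncFL with $N$ concurrent jobs
>
> Start $N$ jobs from $w_0$. For $t=1,2,\dots$:
>
> 1. The scheduler selects a pending message $z$.
> 2. The server computes $w_t$ by (2).
> 3. The scheduler selects an idle client, possibly the sender, which starts a job from $w_t$.

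*Assumption 1:* Every $F_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$ and $\kappa=L/\mu$. The learning rate satisfies $0<\eta<1/(L+\nu)$.

*Assumption 2:* The stochastic gradients satisfy $g_i(x)=\nabla F_i(x)-\nabla F_i(w^*)+e$, where $E[\|e\|^2\mid\text{past}]\le\sigma^2$.

Thus $\sigma$ covers both sampling noise and client heterogeneity. The effect of local training is described by

$$\psi(\lambda)=\frac{\lambda}{\lambda+\nu}\Big(1-\big(1-\eta(\lambda+\nu)\big)^H\Big),\qquad 0<\lambda\le L .$$

This function is continuous and increasing, takes values in $(0,1)$, and tends to $0$ as $\lambda\to0$. For any real sequence $(p_h)$, induction gives

$$p_{h+1}\le\big(1-\eta(\lambda+\nu)\big)p_h+\eta\nu p_0\ \ (0\le h<H)\quad\Longrightarrow\quad p_H\le(1-\psi(\lambda))p_0,\tag{4}$$

and the same holds with equalities.

By a *quadratic instance* we mean losses $\frac12(x-w^*)^\top A_i(x-w^*)$ that satisfy Assumption 1, with exact gradients. By (4), a job then returns $y=w^*+J(w-w^*)$, where $J=I-\psi(A_i)$ is its *local map*. Put

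$$\kappa_H=\frac{\psi(L)}{\psi(\mu)},\qquad \beta=\frac{\psi(L)+\psi(\mu)}2,\qquad q=\frac{\kappa_H-1}{\kappa_H+1}.$$

Since $\psi$ maps $[\mu,L]$ onto $[\psi(\mu),\psi(L)]$, the possible local maps are exactly

$$J=(1-\beta)I+\beta S,\qquad S=S^\top,\quad\|S\|\le q.\tag{5}$$

We have $\kappa_H=\kappa$ when $H=1$, and $\kappa_H\to\kappa$ as $\eta\to0$ with $H$ fixed.

### B. Quantization and Compression

We measure a model by the error that it would have after quantization:

$$\Phi(y)=E\|Q(y)-w^*\|^2 .$$

*Lemma 1:* The quantizer has the following properties.

1. $EQ(y)=y$ and $E\|Q(y)-y\|^2\le\|y\|^2/8$. Hence $\|y-w^*\|^2\le\Phi(y)\le\|y-w^*\|^2+\|y\|^2/8$.
2. $\Phi$ is convex, and $E\Phi(Q(y))=\Phi(y)$.
3. If $Q(y)$ and $Q(y')$ use the same uniform variables, then $E\|Q(y)-Q(y')\|_1=\|y-y'\|_1$.

*Proof:* Part 1 is from [3]. It follows from $(x-1)(2-x)\le x^2/8$.

For part 2, the $j$-th summand of $\Phi$ is the piecewise linear interpolant of $(x-w_j^*)^2$ on $\Lambda$. It is therefore convex, and $\Phi(z)=\|z-w^*\|^2$ for $z\in\Lambda^d$.

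For part 3, the right side of (3) is nondecreasing in $y_j$ for fixed $U_j$, and its mean is $y_j$. ∎

Part 2 shows that rounding does not increase $\Phi$ in expectation, while convexity controls both the local steps and the server mixing.

### C. Convergence Analysis

Throughout, $\kappa_*=17+12\sqrt2$. This is the solution of $\frac{\kappa-1}{\kappa+1}=\frac{\sqrt8}{3}$.

*Theorem 1:* Let Assumptions 1 and 2 hold with $\kappa<\kappa_*$. Define

$$\gamma=\frac2{L+\mu},\quad \theta=\frac3{\sqrt8}\cdot\frac{\kappa-1}{\kappa+1}<1,\quad R=\frac{\|w^*\|+3\gamma\sigma}{\sqrt8\,(1-\theta)},\quad \rho=\psi\Big(\frac{1-\theta}\gamma\Big).$$

For every $\alpha\in(0,1)$, every $N$, and every schedule,

$$\frac1T\sum_{t=1}^TE\|w_t-w^*\|^2\le R^2+\frac{(N+1/\alpha)\max\{\Phi(w_0),R^2\}}{\rho T}.\tag{6}$$

For quadratic instances it suffices that $\kappa_H<\kappa_*$. In that case (6) holds with $\sigma=0$, $\theta=3q/\sqrt8$, and $\rho=\beta(1-\theta)$.

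*Proof:* See Appendix A. ∎

The converse uses quadratic instances with $w^*=0$. Let $0<\varepsilon\le1/2$. We say that a schedule *blows up with constants* $(C,\varepsilon)$ if its staleness never exceeds $CN$ and

$$P\Big(\max_{0\le t\le CNk}\|w_t\|\ge4^k\|w_0\|/C\Big)\ge(1-\varepsilon)^k\qquad\text{for all }k\ge1.\tag{7}$$

Then $\sum_{t\le CNk}E\|w_t\|^2\ge8^k\|w_0\|^2/C^2$, so the run is unstable if $w_0\ne0$.

The next lemma shows that sorting the pending messages can undo the server's averaging. Fix a finite set $\mathcal J$ of local maps, and let $N$ clients hold each corresponding loss. Put $a=1-\psi(L)$ and $B=2\sqrt d/a$. The spectra of the local maps lie in $[a,1]$, and rounding changes magnitudes by a factor of at most 2. Hence

$$\|Jx\|_1\le B\|x\|_1,\qquad \|x\|_\infty/B\le\|Q(Jx)\|_\infty\le B\|x\|_\infty.\tag{8}$$

A *sequential rule* of length $K\ge1$ generates $\hat z_k=Q(J_k\hat z_{k-1})$ for $k=1,\dots,K$. It chooses each $J_k\in\mathcal J$ from the history $\hat z_0,\dots,\hat z_{k-1}$.

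*Lemma 2:* Suppose that a sequential rule, an integer $m$, and a number $G>0$ satisfy

$$E\min\Big\{\frac{\|\hat z_K\|_\infty}{G\|\hat z_0\|_\infty},\,m\Big\}\ge8d\qquad\text{for all }\hat z_0\in\Lambda^d\setminus\{0\}.\tag{9}$$

Then for each $\varepsilon\in(0,1/2]$ there is a constant $C$ with the following property. Whenever $G(1-\alpha)^m\ge8B^3$, $N\ge C/\alpha$, and $w_0\ne0$, some schedule blows up with constants $(C,\varepsilon)$. If $\mathcal J$ has one element, the schedule can always return the model to the sender.

*Proof:* See Appendix B. ∎

*Theorem 2:* Let $\mu,L,\eta,\nu,H$ be as in Assumption 1, with $\kappa_H>\kappa_*$. Fix $\bar\alpha\in(0,1)$ and $\varepsilon\in(0,1/2]$. There are a dimension $d$, a constant $C$, and a quadratic instance with finitely many distinct losses and $w^*=0$, such that the following holds. For all $\alpha\le\bar\alpha$, $N\ge C/\alpha$, and $w_0\neq0$, if $N$ clients hold each loss, then some schedule blows up with constants $(C,\varepsilon)$.

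*Proof:* See Appendix C. ∎

The exact constant uses the scheduler's choice of recipient. Instability itself does not need that choice.

*Theorem 3:* Fix $L,\eta,\nu,H$ with $0<\eta<1/(L+\nu)$, and let $v=(1,\sqrt2,\sqrt3)$. Let all $N$ clients use exact gradients of

$$F(w)=\frac\mu2\|w\|^2+\frac{L-\mu}{12}\langle v,w\rangle^2,\qquad w\in\mathbb R^3,$$

and let the server always reply to the sender. For every sufficiently small $\mu>0$ and every $\varepsilon\in(0,1/2]$, there are $\alpha_0,C>0$ with the following property. For all $\alpha\le\alpha_0$, $N\ge C/\alpha$, and $w_0\ne0$, some arrival order blows up with constants $(C,\varepsilon)$.

*Proof:* See Appendix D. ∎

Our last result shows that, for small $\alpha$, both constructions need to see the rounding and need $N$ of order at least $1/\alpha$.

*Theorem 4:* Let Assumptions 1 and 2 hold, with any $\kappa$. Put $\Gamma=\sqrt{\alpha/8}$ for a blind schedule and $\Gamma=11\sqrt{\alpha N}$ for an arbitrary one. If $\Gamma\le\psi(\mu)/2$, then the run is stable and

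$$\limsup_{T\to\infty}\Big(\frac1T\sum_{t=1}^TE\|w_t-w^*\|^2\Big)^{1/2}\le\frac{3\sigma}\mu+\frac{2\Gamma\|w^*\|}{\psi(\mu)}.$$

*Proof:* See Appendix E. ∎

## IV. Performance Evaluation

The evaluation here is analytical. All statements follow from Section III.

### A. Performance under Different Weights

Table I summarizes the results for quadratic instances.

TABLE I. STABILITY AS A FUNCTION OF THE MIXING WEIGHT

| Regime | Schedule | Stable on every instance | Unstable in the worst case |
|---|---|---|---|
| $\kappa_H<\kappa_*$ | Arbitrary | All $\alpha$ and $N$ | Never |
| $\kappa_H>\kappa_*$ | Arbitrary | $\alpha\le\psi(\mu)^2/(484N)$ | $C/N\le\alpha\le\bar\alpha$ |
| $\kappa_H>\kappa_*$ | Blind | $\alpha\le2\psi(\mu)^2$, all $N$ | Not studied |

With the other parameters fixed, the worst-case critical weight above the threshold is therefore $\Theta(1/N)$.

### B. Parameters Adjustment

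Reducing the learning rate does not remove the instability, because $\kappa_H\to\kappa$ as $\eta\to0$.

More local work can remove it. If $\nu=0$, then $\kappa_H\le1/(1-e^{-H\eta\mu})$. Hence $H\eta\mu\ge0.03$ makes every quadratic instance stable under every schedule.

The proximal term limits this remedy. For all $H$ and $\eta$,

$$\kappa_H\ge\frac{L(\mu+\nu)}{\mu(L+\nu)}.$$

For example, if $\nu=L$ and $\kappa\ge67$, then Theorem 2 applies however many local steps are taken.

### C. Accuracy

The radius $R$ in Theorem 1 is at least a constant multiple of $\|w^*\|$, so that theorem guarantees boundedness rather than high accuracy. The quantization term in Theorem 4 does vanish. It does so as $\alpha\to0$ for blind schedules, and as $\alpha N\to0$ for arbitrary ones.

## V. Related Work

We compare our results with three lines of work.

**Compressed Iterates.** The closest results are those of Khaled and Richtárik [4] and Chraibi *et al.* [5]. They treat all unbiased compressors with variance at most $\omega\|x\|^2$. For one client, [5] requires $2\omega<\eta\mu$ with $\eta\le1/L$, and gives the squared radius $2\omega\|w^*\|^2/(\eta\mu-2\omega)$. Synchronous averaging of $n$ messages replaces $\omega$ by $\omega/n$. The blind case of Theorem 4 is an asynchronous counterpart of that averaging effect, included for comparison.

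For a single client with $H=1$ and the particular step $\eta=2/(L+\mu)$, the elementary estimate $\frac98\big(\frac{\kappa-1}{\kappa+1}\big)^2<1$ already produces the number $\kappa_*$. What is new here is that this number remains sufficient at arbitrarily small learning rates under all schedules, and that natural compression attains it at every mixing weight. Methods that compress differences instead of models are studied in [5] and [13].

**Asynchronous Learning.** Koloskova *et al.* [6] and Mishchenko *et al.* [10] analyze asynchronous SGD under arbitrary delays that do not depend on the pending noise. Alistarh *et al.* [7] allow the scheduler to see the random coins. They prove convergence and slowdown bounds for SGD, with convergence assuming bounded second moments of the gradients. Our counting of pending jobs in Appendix E is in the spirit of their argument.

Dahan *et al.* [11] study data-dependent delays under bounded stochastic gradients. Shumailov *et al.* [12] show that reordering training data can damage SGD. In our setting the reordered noise grows with the model, so boundedness itself is at stake.

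**Stochastic Rounding.** On uniform grids, Li *et al.* [8] obtain error floors that remain finite as the step size decreases, assuming bounded gradients. Kim and Park [9] prove hitting-time bounds on a bounded uniform grid. Their $\ell_1$ potentials are, like $\Phi$, affine between grid points. On a uniform grid the rounding error is bounded, so the feedback studied here is absent.

## VI. Conclusion and Future Work

**Conclusion.** For smooth strongly convex losses and one local step, the worst-case stability threshold of QuAsyncFL with coordinatewise natural compression is the condition number $17+12\sqrt2$. Below it, no schedule can destabilize the method. Above it, a schedule that sees the messages can cancel the benefit of a small mixing weight once $N$ is of order $1/\alpha$.

**Limitations and Future Work.** The unstable schedules are adversarial, and their constants are large. We do not show that a particular physical delay model produces them. Instability is proved in the sense of (7), not almost surely. The exact threshold when the server must reply to the sender remains open, as does the best dependence on $\psi(\mu)$ in Theorem 4.

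## Appendix A: Proof of Theorem 1

By Lemma 1 and the triangle inequality in $\mathbb R^{2d}$, every $u$ satisfies

$$\sqrt{\Phi(u)}\le\big\|(u-w^*,\,u/\sqrt8)\big\|\le\tfrac3{\sqrt8}\|u-w^*\|+\tfrac1{\sqrt8}\|w^*\|.\tag{10}$$

Let $u=x-\gamma g_i(x)$. The map $x\mapsto x-\gamma\nabla F_i(x)$ is Lipschitz with constant $\frac{\kappa-1}{\kappa+1}$. Hence $\|u-w^*\|\le\frac{\kappa-1}{\kappa+1}\|x-w^*\|+\gamma\|e\|$. Conditionally on the past, (10), Minkowski's inequality, and convexity of the square give

$$E\Phi(u)\le\big(\theta\|x-w^*\|+(1-\theta)R\big)^2\le\theta\Phi(x)+(1-\theta)R^2.\tag{11}$$

By Assumption 1, the step (1) is a convex combination:

$$x_{h+1}=\Big(1-\frac\eta\gamma-\eta\nu\Big)x_h+\frac\eta\gamma\big(x_h-\gamma g_i(x_h)\big)+\eta\nu x_0 .$$

By convexity of $\Phi$ and (11), the numbers $p_h=E\Phi(x_h)-R^2$ satisfy (4) with $\lambda=(1-\theta)/\gamma$. By Lemma 1(2), the message of a job started from $w$ therefore obeys

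$$E[\Phi(z)\mid\text{past}]\le(1-\rho)\Phi(w)+\rho R^2.\tag{12}$$

For a quadratic instance, (5) gives $y=(1-\beta)w+\beta u$ with $\|u-w^*\|\le q\|w-w^*\|$. Thus (11) and (12) hold with the constants stated for that case.

Now define

$$V_t=\frac{1-\alpha}\alpha\Phi(w_t)+\sum_{z\text{ pending after step }t}\Phi(z).$$

Let $z$ be the message aggregated at step $t$, and let $z'$ be the new message. However $z$ was selected, convexity and (2) give

$$\frac1\alpha\Phi(w_t)\le\frac{1-\alpha}\alpha\Phi(w_{t-1})+\Phi(z).$$

Hence $V_t-V_{t-1}\le\Phi(z')-\Phi(w_t)$ on every sample path. By (12),

$$EV_t\le EV_{t-1}-\rho\big(E\Phi(w_t)-R^2\big).$$

We also have $V_T\ge0$, and (12) gives $EV_0\le(N+1/\alpha)\max\{\Phi(w_0),R^2\}$. Summing over $t$ and using $\|w_t-w^*\|^2\le\Phi(w_t)$ proves (6). ∎

## Appendix B: Proof of Lemma 2

In this appendix, the *size* of a vector is its $\ell_\infty$ norm. The constant $C$ is enlarged several times, independently of $\alpha$, $N$, and $w_0$.

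Put $n=\lfloor N/3\rfloor$ and $X=mG$. We say that the system is *at scale* $M$ if

- the server model and all pending messages have size at most $XM$, and
- at least $n$ pending messages have size at least $M$.

By (8), the system starts at scale $\|w_0\|_\infty/B$. We construct an epoch of at most $(K+1)N$ aggregations that passes from scale $M$ to scale $B^2M$ with conditional probability at least $1-\varepsilon$.

**Step 1: Sorted rounds.** Regard the jobs as occupying $N$ slots, with each new job taking the slot just vacated. Tag $n$ slots whose messages have size at least $M$.

Run $K$ rounds. Round 1 delivers all $N$ messages pending at its start. Each later round delivers the current messages of the tagged slots, with one exception. A slot holding a message of size above $XM$ is *frozen* and takes no further part in the rounds. The server model therefore keeps size at most $XM$, and by (8) all messages have size at most $BXM$.

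Fix $\delta>0$, to be chosen below. Partition $[-XM,XM]^d$ into $N_\delta=\lceil2X/\delta\rceil^d$ cubes of side at most $\delta M$. In each round, deliver the messages cube by cube. After the $j$-th delivery from a cube, the delivered message $z$ and the updated model $w$ satisfy

$$\|w-z\|_\infty\le\delta M+2XM(1-\alpha)^j .$$

If $C\ge2XN_\delta/\delta$, summing over one round gives

$$\sum\|w-z\|_1\le d\big(N\delta M+2XMN_\delta/\alpha\big)\le2dN\delta M.\tag{13}$$

**Step 2: Following the rule.** For each tagged slot, run an independent copy $\hat z_0,\dots,\hat z_K$ of the sequential rule, starting from the slot's message at the beginning of the epoch.

In round $k$, give the slot's new job to a client with the map $J_k$ chosen by this copy. Such a client is idle, because only $N-1$ other jobs are running. Couple the job and the copy by using the same rounding variables. Jobs in untagged slots go to any idle client. If $\mathcal J$ has one element, every job can go to the sender, and the copies are needed only for the analysis.

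Let $z_k$ be a slot's actual message after round $k$. Let $\Delta_k$ be the sum of $\|z_k-\hat z_k\|_1$ over the tagged slots that take part in round $k$, and let $\Delta_0=0$. Lemma 1(3), (8), and (13) give

$$E\Delta_k\le B\big(E\Delta_{k-1}+2dN\delta M\big),\qquad\text{so}\qquad E\Delta_K\le2dKB^KN\delta M .$$

Since $N\le5n$, we can choose $\delta$ independently of $\alpha$, $N$, and $M$ so that $E\Delta_K\le\varepsilon nGM/2$. By Markov's inequality, $\Delta_K\le nGM$ with probability at least $1-\varepsilon/2$.

Let $\varphi(z)=\min\{\|z\|_\infty/(GM),\,m\}$. The $n$ variables $\varphi(\hat z_K)$ are independent and lie in $[0,m]$. By (9), each has mean at least $8d$. By Chebyshev's inequality, their sum is at least $(8d-1)n$ except with probability $m^2/n$. This is at most $\varepsilon/2$ for large $C$.

The function $\varphi$ is $1/(GM)$-Lipschitz, and frozen slots have $\varphi=m$. Thus, with probability at least $1-\varepsilon$, the pending messages after round $K$ satisfy

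$$\sum_z\lfloor\varphi(z)\rfloor\ge(8d-3)n\ge4dn.\tag{14}$$

**Step 3: Refilling.** Assume (14). If at least $n$ pending messages have size at least $B^2M$, the system is already at scale $B^2M$. Otherwise at least $2n$ messages are *small*, meaning of size below $B^2M$.

There are $2d$ signed coordinate functionals. By (14), for one of them, say $\ell$, the messages with $\ell(z)=\|z\|_\infty$ have $\sum\lfloor\varphi(z)\rfloor\ge2n$. For each such message with $k=\lfloor\varphi(z)\rfloor\ge1$, form a block consisting of $z$ followed by $k$ small messages. The message $z$ is not itself small, since $G\ge B^2$. Deliver the blocks in turn, stopping after $2n$ deliveries.

Count time from the start of this step, and set $u_t=\ell(w_t)/M+B^2$. Then $u_0\ge-X$ and

$$u_t=(1-\alpha)u_{t-1}+\alpha c_t,$$

where every $c_t\ge0$, and $c_t\ge kG$ at the head of a block with parameter $k$.

A block has $k+1\le2k$ positions. In the expansion of $u_t$, the weight of its head is at least $(1-\alpha)^m$ times the weight of any of its positions up to time $t$. Therefore

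$$u_t\ge-(1-\alpha)^tX+\frac G2(1-\alpha)^m\big(1-(1-\alpha)^t\big)\ge4B^3-(1-\alpha)^t(X+4B^3).$$

For $t\ge n$ and large $C$, this is at least $3B^3$, so $\|w_t\|_\infty\ge B^3M$. By (8), each of the last $n$ jobs produces a message of size at least $B^2M$.

During this step the server model has size at most $BXM$, so every message has size at most $B^2XM$. The system is thus at scale $B^2M$.

**Step 4: Iteration.** Repeat the epoch. If (14) ever fails, deliver messages in first-in-first-out order from then on. Every message pending at the start of an epoch is delivered in its first round, so staleness is at most $(K+2)N$.

With probability at least $(1-\varepsilon)^k$, the first $k$ epochs succeed. Some pending message then has size at least $B^{2k-1}\|w_0\|_\infty$. By (8), it came from a model of size at least $B^{2k-2}\|w_0\|_\infty$, at a time at most $k(K+1)N$. Since $B^2\ge4$, this gives (7). ∎

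## Appendix C: Proof of Theorem 2

Since $\kappa_H>\kappa_*$, we have $8/9<q^2<1$. Put $\chi=9q^2/4-2\in(0,1/4)$. For a large dimension $d$, set

$$m=16d,\qquad G=8B^3(1-\bar\alpha)^{-m}.$$

By Lemma 2, it suffices to find a sequential rule, using finitely many maps (5), for which $\|\hat z_K\|_\infty\ge mG\|\hat z_0\|_\infty$ with probability at least $1/2$. Multiplication by a power of two commutes with $Q$, so we may assume $\|\hat z_0\|_\infty=1$. Asymptotic notation below refers to $d\to\infty$ with the other parameters fixed.

**Step 1: Spreading.** Let $s\in\{\pm1\}^d$ be a sign vector of $\hat z_0$. Apply (5) with $S=q\,ss^\top/d$. Before rounding, coordinate $j$ has magnitude

$$(1-\beta)|\hat z_{0,j}|+\beta q\|\hat z_0\|_1/d\in[\beta q/d,\,1].$$

Let $h_0$ be the largest power of two not exceeding $\beta q/(4d)$. After rounding, all magnitudes lie in $[2h_0,1]$. Let $r$ be the least integer with $2^rh_0\ge mG$. Then $r=O(d)$.

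**Step 2: The moves.** Give coordinate $j$ a threshold $h_j$, initially $h_0$. At state $z$, define

$$u_j=\begin{cases}\frac43z_j,&|z_j|\le h_j,\\[2pt] \frac23z_j,&|z_j|>h_j.\end{cases}$$

Call the step *feasible* if $\|u\|\le q\|z\|$. In that case there is a symmetric $S$ with $Sz=u$ and $\|S\|\le q$. Indeed, take $\|u\|/\|z\|$ times a reflection, or the identity, that sends $z/\|z\|$ to $u/\|u\|$.

Apply the corresponding map (5), which sends $z_j$ to $(1\pm\beta/3)z_j$. After rounding, the coordinates move independently as follows:

- a coordinate with $|z_j|\le h_j$ doubles with probability $\beta/3$;
- a coordinate with $|z_j|>h_j$ halves with probability $2\beta/3$;
- otherwise the coordinate is unchanged.

The thresholds follow a deterministic timetable. Choose $k_0=O(\log d)$ with $\delta:=(1-\beta/3)^{k_0}\le d^{-3}$. Make $r$ sweeps through $j=1,\dots,d$. On visiting $j$, double $h_j$ and then run $2k_0$ steps, which we call a *window* of $j$. The length of the rule is $K=1+2k_0dr$.

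At the first infeasible step, give up and use one fixed map for the remaining steps. Before that time only finitely many pairs $(z,u)$ can occur, so the rule uses finitely many maps.

**Step 3: One coordinate.** Consider the ideal process in which the moves are always made, feasible or not. Its coordinates are independent. It agrees with the rule until the first infeasible step.

While $h_j$ is fixed, a coordinate with $|z_j|\ge h_j$ never falls below $h_j$. A coordinate of magnitude $h_j/2$ reaches $h_j$ within $k_0$ steps except with probability $\delta$. A union bound over the doublings of $h_j$ shows that, outside the first halves of the windows of $j$,

$$P(|z_j|<h_j)\le r\delta.\tag{15}$$

Let $\pi=P(|z_j|\le h_j)$, and let $\pi'$ be its value one step later with the same threshold. The transition probabilities give

$$\pi'\le\tfrac{2\beta}3(1-\pi)+\big(1-\tfrac\beta3\big)\pi+\tfrac\beta3P(|z_j|<h_j).$$

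Equivalently,

$$\pi'-\tfrac23\le(1-\beta)\big(\pi-\tfrac23\big)+\tfrac\beta3P(|z_j|<h_j).$$

Before the first window of $j$, the last probability is zero and $\pi$ starts at zero, so $\pi\le2/3$. After any window of $j$, and until its next one, the recursion has run for at least $k_0$ steps under (15). Hence $\pi-2/3\le\delta/3+r\delta/3$. So, outside the windows of $j$,

$$\pi\le\tfrac23+r\delta.\tag{16}$$

**Step 4: Feasibility.** Fix a time. The quantity $\frac94(q^2z_j^2-u_j^2)$ equals $-(2-\chi)z_j^2$ if $|z_j|\le h_j$, and $(1+\chi)z_j^2$ otherwise. In the second case $|z_j|\ge2h_j$. The quantity is therefore at least

$$Y_j=\begin{cases}-(2-\chi)h_j^2,&|z_j|\le h_j,\\ 4(1+\chi)h_j^2,&|z_j|>h_j,\end{cases}$$

and the step is feasible whenever $\sum_jY_j\ge0$.

At any time all thresholds lie in $\{h,2h\}$ for some $h$, and only one coordinate is in its window. That coordinate has $Y_j\ge-8h^2$. For the others, (16) gives, for large $d$,

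$$EY_j=h_j^2\big(4(1+\chi)-(6+3\chi)\pi\big)\ge h_j^2(2\chi-7r\delta)\ge\chi h^2 .$$

Thus $E\sum_jY_j\ge((d-1)\chi-8)h^2$. The $Y_j$ are independent and satisfy $|Y_j|\le20h^2$. By Hoeffding's inequality, $P(\sum_jY_j<0)\le e^{-cd}$ for large $d$, where $c>0$ depends only on $\chi$.

At the end, all thresholds equal $2^rh_0\ge mG$. By (15) and a union bound over the steps, the rule attains $\|\hat z_K\|_\infty\ge mG$ except with probability at most $Ke^{-cd}+r\delta$. Since $K=O(d^2\log d)$, this is below $1/2$ for large $d$. ∎

## Appendix D: Proof of Theorem 3

Let $\Pi$ be the orthogonal projection onto $v^\perp$, and put $f(z)=\|\Pi z\|$. Since $\|v\|^2=6$, the local map is

$$J_b=b\Pi+a(I-\Pi),\qquad b=1-\psi(\mu).$$

Here $a=1-\psi(L)$ does not depend on $\mu$, and $b\to1$ as $\mu\to0$.

The set $Z=\{z\in\Lambda^3:\|z\|_\infty=1\}$ is compact. Its points are rational, so none is parallel to $v$. Hence $f\ge c$ on $Z$ for some $c>0$.

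We claim that $Ef(Q(J_1z))>f(z)$ for every $z\in Z$. Write

$$y=J_1z=z-\lambda v,\qquad \lambda=(1-a)\langle v,z\rangle/6 .$$

The numbers $1,\sqrt2,\sqrt3$ are linearly independent over $\mathbb Q$, so $\lambda\ne0$. If two coordinates $y_j,y_k$ were in $\Lambda$, then $\lambda v_j$ and $\lambda v_k$ would be nonzero rationals. This is impossible because $v_j/v_k$ is irrational.

So at least two coordinates of $Q(y)$ are random. The projections under $\Pi$ of any two coordinate vectors are linearly independent, because $v$ has no zero entry. Thus $\Pi Q(y)$ takes three non-collinear values with positive probability. Its mean is $\Pi z\neq0$. Equality in Jensen's inequality for the Euclidean norm would force all its values onto one ray, so the claim follows.

By Lemma 1(3), $Ef(Q(J_bz))$ is continuous in $(b,z)$. By compactness there is $\delta>0$ such that, for all sufficiently small $\mu$,

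$$Ef(Q(J_bz))\ge(1+\delta)f(z)$$

on $Z$. By scaling, this holds on all of $\Lambda^3$. The rule that always applies $J_b$ therefore satisfies

$$E\|\hat z_K\|_\infty\ge\frac c{\sqrt3}(1+\delta)^K\|\hat z_0\|_\infty .$$

Take $G=16B^3$, and choose $K$ with $c(1+\delta)^K/\sqrt3\ge24G$. Let $m=\lceil B^K\rceil$. By (8), the truncation in (9) is inactive, so (9) holds with $d=3$. For $\alpha\le\alpha_0:=1/(2m)$ we have $G(1-\alpha)^m\ge8B^3$. Lemma 2 with $\mathcal J=\{J_b\}$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

Label the initial jobs $1-N,\dots,0$, and give label $t$ to the job started at step $t$. Let $y_j$ be the local model of job $j$, and let $\xi_j=Q(y_j)-y_j$. Let $\tau(t)$ be the job aggregated at step $t$. The map $\tau$ is injective. By (2),

$$w_t-w^*=(1-\alpha)^t(w_0-w^*)+\alpha\sum_{u=1}^t(1-\alpha)^{t-u}(y_{\tau(u)}-w^*)+\zeta_t,\tag{17}$$

where $\zeta_t=\alpha\sum_{u=1}^t(1-\alpha)^{t-u}\xi_{\tau(u)}$.

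Write $[x]_T=(\sum_{t=1}^TE\|x_t\|^2)^{1/2}$ and $\Xi^2=\sum_{j=1-N}^TE\|\xi_j\|^2$. For the sequences considered here, these are finite by induction on $T$. We first show that

$$[\zeta]_T\le\sqrt8\,\Gamma\,\Xi.\tag{18}$$

**Blind schedules.** Each rounding can be postponed until its message is selected, without changing the law of the run. So the $\xi_{\tau(u)}$ are martingale differences, and

$$[\zeta]_T^2\le\frac{\alpha^2}{1-(1-\alpha)^2}\,\Xi^2\le\alpha\,\Xi^2 .$$

**Arbitrary schedules.** Divide $\{1,\dots,T\}$ into consecutive blocks $I_1,I_2,\dots$ of length $D=\lceil1/\alpha\rceil\le2/\alpha$, the last possibly shorter. Put

$$S_k=\max_{t\in I_k}\Big\|\sum_{u\in I_k,\,u\le t}\xi_{\tau(u)}\Big\|.$$

The inner sum is obtained from $\sum_{u\in I_k,\,u\le t}\xi_u$ by two corrections. We add the errors of at most $N$ jobs that started before $I_k$ and were delivered in it. We subtract the errors of at most $N$ jobs that started in $I_k$ and are still pending.

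In order of starting time, the $\xi_u$ are martingale differences. Apply Doob's $L^2$ inequality to the main sum and Cauchy–Schwarz to the corrections. Each job starts in at most one block and is delivered in at most one, so

$$\Big(\sum_kES_k^2\Big)^{1/2}\le(2+2\sqrt N)\,\Xi\le4\sqrt N\,\Xi .$$

For $t\in I_k$, Abel summation within each block and $(1-\alpha)^D\le e^{-1}$ give

$$\|\zeta_t\|\le2\alpha\Big(S_k+\sum_{j<k}e^{-(k-j-1)}S_j\Big).$$

The coefficients in parentheses sum to less than $2.6$. Young's convolution inequality gives

$$[\zeta]_T\le\sqrt D\cdot2\alpha\cdot2.6\cdot4\sqrt N\,\Xi\le30\sqrt{\alpha N}\,\Xi .$$

Since $30<11\sqrt8$, this proves (18).

**Conclusion.** Let $\rho_0=\psi(\mu)$. The map $x\mapsto(1-\eta\nu)x-\eta\nabla F_i(x)$ is Lipschitz with constant $1-\eta(\mu+\nu)$. By Minkowski's inequality, $p_h=(E\|x_h-w^*\|^2)^{1/2}-\sigma/\mu$ satisfies (4) with $\lambda=\mu$. Hence

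$$[y-w^*]_T\le(1-\rho_0)[w-w^*]_T+\rho_0\sqrt T\,\sigma/\mu.\tag{19}$$

Lemma 1(1) gives $\sqrt8\,\Xi\le[y-w^*]_T+\sqrt T\|w^*\|+O(1)$, where $O(1)$ is independent of $T$. Apply Young's inequality to (17), and use (18) and the injectivity of $\tau$. This gives

$$[w-w^*]_T\le(1+\Gamma)[y-w^*]_T+\Gamma\sqrt T\|w^*\|+O(1).$$

If $\Gamma\le\rho_0/2$, then $(1+\Gamma)(1-\rho_0)\le1-\rho_0/2$ and $1+\Gamma\le3/2$. Substituting (19) and rearranging,

$$[w-w^*]_T\le\sqrt T\Big(\frac{3\sigma}\mu+\frac{2\Gamma\|w^*\|}{\rho_0}\Big)+O(1).$$

Dividing by $\sqrt T$ proves the theorem. ∎
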